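# When Adaptive Influence Can Be Priced: The Subsidy–Skill Frontier of Stationary Brier Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Contributors to a prediction ensemble who value their serving weight can misreport to obtain more of it. We determine the cost of preventing this, up to absolute constants, for i.i.d. data under Brier loss. Signals take finitely many values and may be arbitrarily dependent. The platform learns how to read each report and may leave weight on a fixed anchor forecast. Each contributor has a private *stake*, its value per unit of weight, of at most $\bar\chi$.

Let $G$ be the *skill* (loss reduction) of the best ensemble. In the stationary game, where the platform observes the law of reports and labels, we give a mechanism under which honesty is dominant and a subsidy $B\ge4\bar\chi$ buys skill $G-O(\bar\chi\sqrt G/B)$ at every pool size. A version without money is truthful for all nonnegative stakes and has skill $\Omega(G^{4/3})$, whereas the best single contributor may have only $O(G^2)$. For positive stakes, both guarantees hold in every Nash equilibrium.

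Both rates are optimal in the worst case. Among truthful, individually rational mechanisms, including those that elicit stakes and charge for weight, the best guaranteed ratio of skill kept to skill lost is $\Theta(\max\{x^{2/3},x\})$, where $x=(1+B/\bar\chi)\sqrt G$ and $G$ is at most a small constant. With $m$ settled samples, exogenous label delays and $G>0$, a unilateral adaptive deviation gains $O(m^{-1/2})$ per epoch.

## 1 Introduction

An ensemble that learns its weights also distributes something its contributors want. Anonymous (2026) shows that paying marginal contributions under a proper score does not neutralize this interest: a small misreport can gain weight at first order and lose payment only at second order. That work bounds the distortion by limiting how far weights may move. It leaves open how to price the influence, and whether a price can survive growth of the pool. Its analysis also assumes that the average report is the true label law, which its own data reject.

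We answer both questions for stationary data, without that assumption. The main idea is to choose the ensemble under random handicaps. A contributor's weight then equals the *difference of two leave-one-out marginals*, neither of which a misreport can increase. Paying for the subtracted marginal makes honesty optimal for all stakes up to a known bound at once, so the platform never needs to learn them.

**Contributions.** **Pricing (Sections 2 and 3).** In the stationary game, Theorem 1 gives dominant-strategy truthfulness, a total payment independent of the pool size, and a skill guarantee in every equilibrium with positive stakes. The payment can be made in weight instead of money. **Optimality (Section 4).** A *masking* deviation lets any contributor make a large weight for itself necessary. It yields matching lower bounds for all truthful, individually rational mechanisms (Theorem 2 and Corollary 1). **Finite samples (Section 5).** On finite windows with late labels, truthfulness is exact against fixed recodings and holds up to sampling error against unilateral adaptive deviations (Theorem 3).

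## 2 A stationary ensemble with private stakes

### 2.1 Signals, links and skill

Contributor $i\in\{1,\dots,n\}$ observes a signal $X_i$ in a finite set $\mathcal X_i$ and sends a report $R_i\in\mathcal X_i$. The label is $Y\in\{1,\dots,K\}$. The joint law $P$ of $(X_1,\dots,X_n,Y)$ is arbitrary and unknown to the platform. A signal may, for example, be a quantized forecast. We write $Q$ for the law of $(R_1,\dots,R_n,Y)$.

Fix an *anchor* forecast $p_0\in\Delta^{K-1}$ and put $y=\mathbf e_Y-p_0$, where $\mathbf e_k$ is the $k$-th unit vector. For $\mathbb R^K$-valued random variables let $\langle f,f'\rangle=\frac12\mathbb E[f\cdot f']$. The Brier loss of a forecast $p$ is $\|p-\mathbf e_Y\|^2$. Any two forecasts are at distance at most $1$.

**Definition 1 (Ensemble).** An ensemble $e=(w,q)$ consists of weights $w_i\ge0$ with $\sum_iw_i\le1$ and *links* $q_i:\mathcal X_i\to\Delta^{K-1}$. It serves $p_0+z$, where

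$$z=\sum_i w_i\,\big(q_i(R_i)-p_0\big).$$

Its *skill* is $S_Q(e)=\|y\|^2-\|y-z\|^2=2\langle y,z\rangle-\|z\|^2$. The best skill is $G(Q)=\max_eS_Q(e)\in[0,1]$.

The weight $w_i$ bounds how far contributor $i$ can move the served forecast. When signals are forecasts, identity links give ordinary linear pooling, so $G(P)$ is at least the skill of the best linear pool. A mixture of ensembles is again an ensemble, with $w$ and $z$ averaged.

### 2.2 Utility: payment plus the value of weight

A mechanism maps $Q$ to an ensemble, whose weights we call $s_i(Q)$, and to payments $\pi_i(Q)$. Contributor $i$ has a private stake $\chi_i\ge0$ and per-epoch utility

$$U_i(Q)=\pi_i(Q)+\chi_i\,s_i(Q). \tag{1}$$

In the *stationary game*, each contributor chooses a Markov kernel from its signal to its report. The kernels act independently, and the mechanism is applied to the resulting $Q$. This is the infinite-window version of the repeated game in Section 5.

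**Definition 2 (Truthfulness).** A law $Q'$ is an *$i$-garbling* of $Q$ if it arises by passing coordinate $i$ through a Markov kernel. A mechanism is *truthful* for a set of stakes if $U_i(Q)\ge U_i(Q')$ for every $i$, every such pair, and every stake in the set.

Since $Q$ is arbitrary, reporting $R_i=X_i$ is then a dominant strategy.

### 2.3 Masking, and the question it raises

Fitting the links undoes invertible distortions, such as shifting or shading a forecast. It does not make the best ensemble truthful.

**A worked instance.** Let $n$ be even and $0<a\le1/n$. With probability $1-a$, the vector $\sigma\in\{\pm1\}^n$ is uniform among vectors summing to zero. With probability $a$, all its coordinates equal one fair sign. The label is binary, the anchor is uniform, and

$$\Pr(Y=1\mid\sigma)=\tfrac12+\tfrac1{10}\bar\sigma,\qquad \bar\sigma=\tfrac1n\textstyle\sum_j\sigma_j .$$

Contributor $j$ sees $(\sigma_j,T)$. The shared feature $T$ is independent of $(\sigma,Y)$ and uniform on the $2n$ odd integers between $-2n$ and $2n$. Apart from $T$, this is the pooled model of Anonymous (2026).

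Weight $1/(5n)$ for each contributor suffices to serve the Bayes forecast, which has skill $G=a/100$. A single contributor attains only $100G^2$.

Suppose contributor $i$ *masks* its bit by reporting only $\sigma_i+T$. The best skill is unchanged, because a peer can subtract $T$. But attaining it now requires $w_i\ge2/5$ (Lemma C.1). Every contributor has this option, and a truthful mechanism must compensate all of them simultaneously. How much skill can a given subsidy preserve?

## 3 Influence can be priced: weight as a difference of marginals

### 3.1 The handicapped index

Fix $\lambda\ge1$ and draw *handicaps* $\xi$ uniformly from $[0,1]^n$. For an ensemble $e$, put $h=\xi\cdot w$ and define, for $u>0$,

$$F(u;e,\xi)=\lambda^2\Big[2\big(1+\tfrac1u\big)\langle y,z\rangle-\|z\|^2\Big]-\frac{2u^2}{1+u}\,h-u^2 . \tag{2}$$

If $\langle y,z\rangle>0$, this has a unique positive root, the *index* $I(e,\xi)$. Otherwise set $I(e,\xi)=0$. Let

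$$J(\xi)=\max_e I(e,\xi),\qquad J_{-i}(\xi)=\max_{e:\,w_i=0}I(e,\xi).$$

A maximizer for $J(\xi)$ is a *leader*. Informally, a large index is about $\lambda\sqrt{S}-h$, while a small leading index is of order $(\lambda^2\langle y,z\rangle)^{1/3}$. These two regimes produce the two exponents below.

Let $\tau=-\partial I/\partial h\in[0,1)$, the derivative taken with $z$ held fixed. Shrink the leader's weights by $\tau$ and average over the handicaps:

$$\bar w=\mathbb E_\xi[\tau w],\qquad \bar z=\mathbb E_\xi[\tau z].$$

Define three leave-one-out marginals, with contributor $i$'s handicap lowest, random and highest:

$$\Delta_i^0=\mathbb E_\xi[J(0,\xi_{-i})-J_{-i}],\qquad \Delta_i=\mathbb E_\xi[J(\xi)-J_{-i}],\qquad \Delta_i^1=\mathbb E_\xi[J(1,\xi_{-i})-J_{-i}].$$

**Definition 3 (The two mechanisms).**

- The *cash mechanism*, given a stake bound $\bar\chi>0$, serves $p_0+\bar z$ with weights $s=\bar w$. It pays $\pi_i=\bar\chi(\Delta_i^1+\Delta_i)$.
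- The *in-kind mechanism* uses $\lambda=1$ and pays nothing. It assigns weights $s_i=(\Delta_i^0+\Delta_i)/5$ and dilutes the links toward $p_0$ so as to serve $p_0+\bar z/5$.

Both are deterministic functions of $Q$. Neither needs to know $G(P)$ or the individual stakes.

### 3.2 Theorem 1: truthful pricing

Put

$$\Phi(x)=\max\{x^{2/3},x\},\qquad \psi_\lambda(G)=G\cdot\frac{\Phi(\lambda\sqrt G)}{\Phi(\lambda\sqrt G)+23}.$$

**Theorem 1 (Truthful pricing).** *Consider the stationary game with any $n$, any $K$, any finite alphabets and any $P$. Write $G=G(P)$.*

(a) ***(Dominance.)*** *The cash mechanism is truthful for stakes in $[0,\bar\chi]$. The in-kind mechanism is truthful for stakes in $[0,\infty)$.*

(b) ***(Cost independent of the pool size.)*** *At every $Q$, the cash payments are nonnegative and total at most $2(\lambda+1)\bar\chi$, and the in-kind mechanism outputs a valid ensemble.*

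(c) ***(Skill.)*** *Under honest reports, the cash mechanism has skill at least $\psi_\lambda(G)\ge G-23\sqrt G/\lambda$. The in-kind mechanism has skill at least $\psi_1(G)/5\ge G^{4/3}/120$.*

(d) ***(Every equilibrium.)*** *The bounds in (c), still with $G=G(P)$, hold at every Nash equilibrium in kernels. Here stakes lie in $[0,\bar\chi]$ for the cash mechanism and are positive for the in-kind mechanism.*

*Proof kernel.* The envelope theorem gives $\bar w_i=\Delta_i^0-\Delta_i^1$. Utility in the cash mechanism is therefore

$$U_i=\chi_i\Delta_i^0+(\bar\chi-\chi_i)\Delta_i^1+\bar\chi\Delta_i . \tag{3}$$

The coefficients are nonnegative, and garbling cannot raise any of the three marginals. At a leader, deleting contributor $i$ costs at most $\lambda^2w_i^2$ in $F$, hence at most $\lambda w_i$ in the index, and these costs sum without a factor $n$. At an equilibrium no single contributor can raise the index by revealing more. By concavity, the whole pool cannot raise it either. Full proofs: Sections A and B. □

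A subsidy $B\ge4\bar\chi$ allows $\lambda=B/(2\bar\chi)-1\ge B/(4\bar\chi)$. The excess Brier loss over the best ensemble is then at most $92\,\bar\chi\sqrt G/B$. We have not optimized constants.

Equation (3) explains why the first-order argument of Anonymous (2026) does not apply here. A garbling that gains weight $d$ must lower $\Delta_i^1$ by at least $d$, so the lost payment is never of smaller order than the gain.

## 4 The price cannot be lowered

### 4.1 Theorem 2: the cost of masking

For the lower bound we allow more mechanisms. Each contributor may declare a stake. The platform maps $Q$ and the declarations to a random ensemble and to payments of either sign. We use only the stakes $0$ and $\bar\chi$. At every law and stake profile we require, in expectation:

- **(L1)** *(Incentives.)* When the others are honest, no contributor gains more than $\varepsilon$ by garbling, misdeclaring its stake, or both.
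- **(L2)** *(Participation.)* When all are honest, every utility is nonnegative.
- **(L3)** *(Subsidy.)* Payments total at most $B\ge0$.

This class includes finite-horizon protocols that fix each epoch's ensemble before that epoch's reports arrive. To see this, run the protocol on i.i.d. reports from $Q$, then output the ensemble of a uniformly random epoch and the average payments.

**Theorem 2 (Masking lower bounds).** *Let $0<g\le1/400$, $b=1+B/\bar\chi$, $x=b\sqrt g$, and $\varepsilon\le\bar\chi\min\{x^{2/3},1\}/40$. For each part there are a pool size and finite alphabets, with binary labels, for which every mechanism satisfying (L1)–(L3) has the stated property.*

(a) ***(Skill kept.)*** *For some stakes and some $P$ with $G(P)=g$, expected skill under honest play is at most $410\,x^{2/3}g$.*

(b) ***(Skill lost.)*** *For some stakes and some $P$ with $G(P)\in[g/2,2g]$, expected skill under honest play is at most*

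$$G(P)-\frac{g}{51200\,(1+400x)} .$$

*Proof kernel.* In the worked instance, any contributor can mask and declare stake zero. Total honest utility is at most $b\bar\chi$, so some contributor must receive weight $O(b/n)$ after masking. The fraction of skill that survives is then $O(gn^2+b/n)$, and optimizing $n$ gives (a).

For (b), repeat the instance over many contexts. A contributor masks in one context, falls silent there, masks in the next, and so on. An accurate mechanism must raise and lower its weight alternately along this chain. Each oscillation adds a constant to the utility owed to the honest contributor. Full proof: Section C. □

### 4.2 The frontier

Let $\rho(g,b)$ be the supremum of the fractions of $G(P)$ that can be guaranteed under (L1)–(L3) with $\varepsilon=0$. The guarantee must cover all pool sizes, finite alphabets, anchors, stakes in $[0,\bar\chi]$, and laws with $G(P)\in[g/2,2g]$.

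**Corollary 1 (Subsidy–skill frontier).** *For $0<g\le1/400$ and $b=1+B/\bar\chi$, with absolute implied constants,*

$$\frac{\rho(g,b)}{1-\rho(g,b)}=\Theta\big(\Phi(b\sqrt g)\big).$$

For weak signals, keeping half the skill takes a subsidy of order $\bar\chi/\sqrt G$. Above that level, the worst-case excess loss is of order $\bar\chi\sqrt G/B$. Below it, the guaranteed skill is of order $b^{2/3}G^{4/3}$. In particular, no fixed subsidy improves the exponent $4/3$. Eliciting stakes or charging for weight improves only constants.

## 5 Finite windows and late labels

Now let samples $(X_t,Y_t)$ be i.i.d. from $P$, with $|\mathcal X_i|\le M$. Labels arrive after arbitrary delays that are independent of the samples and of the contributors' randomization, and are unaffected by reports.

At epoch $t$, the platform takes a window $W_t$ of $m_t\ge1$ earlier samples whose labels have arrived. The window is determined by the delays alone. The platform applies either mechanism to the empirical law of reports and labels in $W_t$, makes the resulting payments, and serves the resulting ensemble on the new reports. Put

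$$\eta_t=2\sqrt{\log(3nK^M)/m_t}.$$

**Theorem 3 (Finite windows).** *Let stakes be as in Theorem 1(a), and condition on the delays. At every such epoch $t$:*

(a) ***(Fixed recodings.)*** *A contributor who applies one fixed deterministic map to all its signals gains nothing, on every sample path, with the other reports held fixed.*

(b) ***(Adaptive deviations.)*** *Suppose $G=G(P)>0$ and the others are honest. Let contributor $i$'s reports depend arbitrarily on its current signal, all earlier samples, the delays and private randomness. Its expected gain at epoch $t$ is at most $36\lambda\bar\chi\,\eta_t/G$ in the cash mechanism and $8\chi_i\eta_t/G$ in the in-kind mechanism.*

(c) ***(Skill and cost.)*** *Under honest reports, expected skill is at least the bound of Theorem 1(c) minus $7\eta_t$. Theorem 1(b) holds on every path.*

*Proof kernel.* The empirical law produced by an adaptive strategy is close to the law produced by its average kernel, which is a garbling of $P$. The index depends only on pairwise moments, and these concentrate. Full proof: Section D. □

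The bounds hold epoch by epoch, so they can be summed under any discounting. With growing windows and bounded delays, the total gain from deviating over $H$ epochs is $O(\sqrt H)$ for a fixed instance.

## 6 Related work, limitations, and conclusion

**Related work.** The utility (1) and the pricing question come from Anonymous (2026). Boutilier (2012) and Lovén & Tarkoma (2026) study a scored expert with a stake in the resulting decision. The closest quantitative work is Wüthrich et al. (2023). For a given decision function and one event, they show that private stakes force a distortion proportional to total stake over budget. They match this up to logarithms for a piecewise-linear family. Here the aggregator is learned, honesty is dominant in the stationary game, and the cost depends on the largest stake rather than the sum.

Incentive-compatible online learning (Roughgarden & Schrijvers, 2017; Freeman et al., 2020; Frongillo et al., 2021; Komiyama et al., 2025) handles adversarial sequences, which we do not. Its benchmark is the best single expert, whose skill in our worked instance is $100G^2$. Neyman & Roughgarden (2021) learn pooling weights without modeling a desire for weight. Luo et al. (2026) derive weights from wagers placed by agents who value only the payout.

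Several tools are borrowed. Leave-one-out payments follow Clarke (1971) and Groves (1973). Monotonicity under garbling is due to Blackwell (1953). Handicaps are the perturbations of Kalai & Vempala (2005), and reading an allocation as the derivative of a value is the envelope argument (Myerson, 1981; Milgrom & Segal, 2002). Cole et al. (2013) use the allocated resource in place of money. Feigenbaum & Johnson (2015) study agents who hide items to improve their allocation. We know of no earlier use of the cancellation (3), and no earlier version of the index (2), the masking bounds, or the frontier.

**Limitations.** Our platform has three powers that the platform of Anonymous (2026) lacks: it fits links, it pays from window statistics, and it may leave weight on the anchor. Under honest play the last can be given up at an additive cost of $O(1/n)$ (Section B). Truthfulness against adaptive strategies on finite windows is approximate. Theorem 1(d) does not cover history-dependent equilibria of the repeated game. Expectations over handicaps are treated as exact. Collusion, false identities and drifting data are not addressed.

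**Conclusion.** In the stationary Brier game, influence can be priced without knowing individual stakes and at a cost that does not grow with the pool. The single quantity $(1+B/\bar\chi)\sqrt G$ determines, up to constants, how much skill survives in the worst case.

## AI use and reproducibility statement

The results and text were produced by a language model. There are no experiments or machine checks. All proofs appear in the appendices.

## Appendix roadmap

| § | Contents | Supports |
|---|---|---|
| A | Five lemmas on the index | Theorems 1 and 3 |
| B | Dominance, cost, skill, equilibria; removing the anchor's weight | Theorem 1 |
| C | Masking lemma, both lower bounds, the frontier | Theorem 2, Corollary 1 |
| D | Stability and concentration | Theorem 3 |

## A The index

Write $A=2\lambda^2\langle y,z\rangle$, $V=\lambda^2\|z\|^2$ and $\phi(u)=2u^2/(1+u)$. Then $h\in[0,1]$ and

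$$F(u)=(1+1/u)A-V-\phi(u)h-u^2 .$$

If $A\le0$, then $F(u)+u^2\le0$ for all $u>0$. If $A>0$, then $F(u)+u^2$ is decreasing, and $F$ decreases strictly from $+\infty$ to $-\infty$. At its root $I$, implicit differentiation gives

$$\tau=\frac{\phi(I)}{A/I^2+\phi'(I)h+2I}\le\frac{I}{1+I}. \tag{4}$$

When $A\le0$ we have $\tau=0$.

The root satisfies $I^3\le(1+I)A$, so it tends to zero with $A$. Hence $I$ is continuous in $(e,\xi)$. Ensembles form a compact set, so leaders exist. We take the lexicographically smallest, which is a measurable choice. A subscript, as in $J_Q$, indicates the law.

**Lemma A.1 (Level sets).** *Let $u>0$.*

*(i) $J(\xi)=u$ if and only if $\max_eF(u;e,\xi)=0$. In that case the maximizers are the leaders.*

*(ii) If $F(u;e,\xi)\ge-c$ with $c\ge0$, then $I(e,\xi)^2\ge u^2-c$.*

*Proof.* Part (i) holds because $F(u;e,\xi)$ has the sign of $I(e,\xi)-u$. For (ii), assume $u^2>c$ and put $v=\sqrt{u^2-c}$. Then $F(u)+u^2\ge v^2>0$, which forces $A>0$. Therefore $F(v)+v^2\ge F(u)+u^2\ge v^2$. So $F(v)\ge0$ and $I\ge v$. □

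**Lemma A.2 (Garbling).** *If $Q'$ is an $i$-garbling of $Q$, then $J_{Q'}(\xi)\le J_Q(\xi)$ for all $\xi$, and $J_{-i}$ is the same under both laws.*

*Proof.* Let $R_i'$ be the garbled report. Take an ensemble under $Q'$ that serves $p_0+z'$. Replace its $i$-th link $q_i'$ by $r\mapsto\mathbb E[q_i'(R_i')\mid R_i=r]$. This gives an ensemble under $Q$ with the same weights and with $z=\mathbb E[z'\mid R,Y]$. Thus $A$ and $h$ are unchanged and $V$ does not increase, so the index does not decrease. The value $J_{-i}$ depends only on the law of $(R_{-i},Y)$. □

**Lemma A.3 (Weight identity).** $\bar w_i=\Delta_i^0-\Delta_i^1$, *and* $0\le\Delta_i^1\le\Delta_i$.

*Proof.* Fix $\xi_{-i}$. For each $e$, the map $\xi_i\mapsto I(e,\xi)$ is continuously differentiable with derivative $-\tau w_i\in[-1,0]$. So $J$ is nonincreasing and $1$-Lipschitz in $\xi_i$.

At an interior point where $J$ is differentiable, the leader's index touches $J$ from below, so the two derivatives agree. Integrating gives

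$$J(0,\xi_{-i})-J(1,\xi_{-i})=\int_0^1\tau w_i\,d\xi_i .$$

Averaging over $\xi_{-i}$ proves the identity. The inequalities follow from $J_{-i}\le J(1,\xi_{-i})\le J(\xi)$, since $J_{-i}$ does not depend on $\xi_i$. □

**Lemma A.4 (Deletion).** *For every $\xi$,* $\sum_i\big(J(\xi)-J_{-i}(\xi)\big)\le\lambda+1$.

*Proof.* Assume $J>0$, and let $(w,q)$ be the leader. If $w_i=0$, the $i$-th term vanishes.

Suppose $0<w_i<1$. For $r\in[0,1]$, let $e_r$ keep the links, give weight $r$ to $i$, and give weight $w_j(1-r)/(1-w_i)$ to each $j\ne i$. This is a valid ensemble. It serves $rq_i+(1-r)p'$, where $p'$ is the forecast of $e_0$.

The function $r\mapsto F(J;e_r,\xi)$ is a polynomial of degree at most two. Its coefficient of $r^2$ is $-\lambda^2\|q_i-p'\|^2\ge-\lambda^2$. By Lemma A.1(i), it attains its maximum $0$ at the interior point $r=w_i$. Hence $F(J;e_0,\xi)\ge-\lambda^2w_i^2$, and Lemma A.1(ii) gives

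$$(J-J_{-i})^2\le J^2-J_{-i}^2\le\lambda^2w_i^2 .$$

If no weight equals $1$, the sum is therefore at most $\lambda$.

If some weight equals $1$, only that term can be nonzero, and it is at most $J$. Since $A-V\le\lambda^2$ and $A\le2\lambda^2$, the equation $F(J)=0$ gives $J^2\le\lambda^2+2\lambda^2/J$. So either $J\le\lambda$ or $J^2\le\lambda^2+2\lambda$. In both cases $J\le\lambda+1$. □

**Lemma A.5 (Index and skill).** *Fix a law and $\xi$. Let $J=J(\xi)$, and let $S$ be the skill of the leader shrunk by $\tau$. Then*

$$\lambda^2S\ge\frac{J^4}{(1+J)(5+J)}, \tag{5}$$

$$\lambda^2G\le\frac{J^3(J+3)}{(1+J)^2},\qquad\text{and hence}\qquad J\ge\tfrac23\Phi(\lambda\sqrt G). \tag{6}$$

*Proof.* If $J=0$, no ensemble has $A>0$, so $G=S=0$. Assume $J>0$ and put $\theta=J/(1+J)$. At the leader,

$$A/\theta-\phi(J)h=V+J^2 . \tag{7}$$

Multiplying the leader's weights by $r\in[0,1]$ turns $F(J)$ into $r(V+J^2)-r^2V-J^2$. This is maximal at $r=1$, so its derivative there is nonnegative. That is, $V\le J^2$.

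Since $\phi(J)\le2J^2$, equation (7) now gives $A\le4\theta J^2$. We also have $\phi(J)=2J\theta$, $\phi'(J)\le4\theta$ and $2J=2\theta(1+J)$. Substituting into (4),

$$\frac{J}{5+J}\le\tau\le\theta .$$

By (7), $A\ge\theta(V+J^2)$. Therefore $\lambda^2S=\tau(A-\tau V)\ge\tau\theta J^2$, which gives (5).

For (6), take an ensemble of skill $G$, so that $A-V=\lambda^2G$. It has $F(J)\le0$, so

$$\lambda^2G/\theta\le A/\theta-V\le J^2+\phi(J)=\frac{J^2(J+3)}{1+J}.$$

This is the first inequality in (6). Its right side is at most $3J^3$. It is also at most $\frac98J^2$, because $9(1+J)^2-8J(J+3)=(J-3)^2$. Both $3^{-1/3}$ and $\sqrt{8/9}$ exceed $2/3$, which gives the second inequality. □

## B Proof of Theorem 1

**(a)** By Lemma A.3, cash utility equals (3). In-kind utility equals $\chi_i(\Delta_i^0+\Delta_i)/5$. By Lemma A.2, none of $\Delta_i^0,\Delta_i,\Delta_i^1$ increases under an $i$-garbling.

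**(b)** Lemmas A.3 and A.4 give $\sum_i(\Delta_i^1+\Delta_i)\le2(\lambda+1)$, with nonnegative terms. This proves the cash claim.

For the in-kind mechanism, $5s_i=\bar w_i+\Delta_i^1+\Delta_i\ge\bar w_i$, and $\sum_i5s_i\le1+4$. Let $\bar q_i$ be the links of the averaged ensemble. Use the links $p_0+\frac{\bar w_i}{5s_i}(\bar q_i-p_0)$, or $p_0$ if $s_i=0$. These take values in the simplex and serve $p_0+\bar z/5$.

**(c)** If $G=0$, then $J=0$ and the anchor is served. Otherwise, dividing (5) by (6) shows that for every $\xi$,

$$\frac SG\ge\frac{J(1+J)}{(J+3)(J+5)}\ge\frac J{J+15}\ge\frac{\Phi(\lambda\sqrt G)}{\Phi(\lambda\sqrt G)+23}. \tag{8}$$

Skill is concave in $z$, so $p_0+\bar z$ has skill at least $\psi_\lambda(G)$. The additive bound follows from $\Phi(x)\ge x$.

By concavity again, $p_0+\bar z/5$ has skill at least $\psi_1(G)/5$. This is at least $G^{4/3}/120$, since $\Phi(\sqrt G)=G^{1/3}\le1$.

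**(d)** Let $Q$ be the law at an equilibrium. Let $Q^i$ be the law when contributor $i$ alone switches to honesty. By Lemma A.2, the switch weakly increases all three of its marginals. The coefficient of $\Delta_i$ in its utility is positive, so equilibrium forces $\Delta_i$ to be unchanged. Thus, for almost every $\xi$,

$$J_{Q^i}(\xi)=J_Q(\xi)\quad\text{for all }i. \tag{9}$$

Fix such a $\xi$ and put $J=J_Q(\xi)$. We show that $J_P(\xi)=J$.

Place signals and reports on one probability space. Represent each ensemble by its pair $(z,h)$. Under each law these pairs form a convex set. Under $P$, that set is the convex hull of $(0,0)$ and the *generators*

$$\big(q(X_i)-p_0,\ \xi_i\big),\qquad i\le n,\quad q:\mathcal X_i\to\Delta^{K-1}.$$

Contributor $i$'s generators are available under $Q^i$.

Suppose $J=0$. By (9), every generator has $\langle y,z\rangle\le0$. So does every convex combination, and hence $J_P(\xi)=0$.

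Suppose $J>0$, and let $(w,q)$ be the leader under $Q$. Put $\tilde q_i(X_i)=\mathbb E[q_i(R_i)\mid X_i]$. Replacing $q_i(R_i)$ by $\tilde q_i(X_i)$ gives an ensemble under $Q^i$ with the same $A$ and $h$. Because the kernels act independently, this lowers $V$ by exactly

$$\lambda^2w_i^2\,\|q_i(R_i)-\tilde q_i(X_i)\|^2 .$$

By (9) and Lemma A.1(i), this amount is zero. So $q_i(R_i)=\tilde q_i(X_i)$ almost surely whenever $w_i>0$. The leader's pair $(z,h)$ is therefore available under $P$ and under every $Q^i$.

The function $F(J;\cdot)$ is concave and differentiable in $(z,h)$. The leader's pair maximizes it over the convex set available under each $Q^i$. Its directional derivative toward $(0,0)$, and toward every generator, is therefore nonpositive. By linearity of the derivative and concavity, the pair maximizes $F(J;\cdot)$ over the whole set available under $P$. The maximum is $0$, so $J_P(\xi)=J$ by Lemma A.1(i).

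Now apply (5) under $Q$ and (6) under $P$. For $G(P)>0$ this gives (8), with $G=G(P)$, for almost every $\xi$. The rest follows as in (c). □

**Remark (No weight on the anchor).** For each $j$, run the mechanism on the other contributors and give $j$ the unused weight, with constant link $p_0$. Average over $j$. Contributor weights now sum to one. Theorem 1(a) and (b) persist, because the unused weight that $j$ receives does not depend on its report.

Let $w^*$ be the weights of a best ensemble, and let $G_{-j}$ be the best skill without $j$. The segment argument of Lemma A.4, applied to skill itself, gives $G-G_{-j}\le(w_j^*)^2$. This is trivial if $w_j^*\in\{0,1\}$. Since $\psi_\lambda$ is $\frac98$-Lipschitz (Section D), the bounds in Theorem 1(c) fall by at most $9/(8n)$.

## C Proofs of Theorem 2 and Corollary 1

Code the label as a sign, and write the served probability of $+1$ as $(1+f)/2$. Ensembles are then exactly the sums $f=\sum_jf_j(R_j)$ with $|f_j|\le w_j$. Let $\mu$ be the conditional mean of the sign given all original signals. Then

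$$4S=\mathbb E\mu^2-\operatorname{err}(f),\qquad \operatorname{err}(f)=\mathbb E(f-\mu)^2 . \tag{10}$$

In the worked instance, $\mu=\bar\sigma/5$ and $\mathbb E\mu^2=a/25$. Given only $(\sigma_j,T)$, the sign has mean $a\sigma_j/5$. So the best skill of one contributor is $a^2/100$.

**Lemma C.1 (Masking).** *In the worked instance, put $\kappa=1/a+(n-1)^2/(1-a)$, so that $\kappa\le1/a+n^2$. Suppose everyone other than $i$ is honest.*

*(i) If $i$ is honest, error $0$ is attained with all weights equal to $1/(5n)$.*

*(ii) If $i$ masks, every ensemble has error at least $(2/5-w_i)_+^2/(4\kappa)$. Error $0$ is attained with weight $2/5$ for $i$, weight $2/5$ for one peer, and $1/(5n)$ for the rest.*

*(iii) If $i$ is silent (reports a constant), every ensemble has error at least $1/(25\kappa)$. This is attained with all weights equal to $1/(5n)$.*

*Proof.* The bound on $\kappa$ uses $a\le1/n$. For (i), take $f_j=\sigma_j/(5n)$.

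For the lower bounds, condition on $T$. Each $f_j$ is then affine in $\sigma_j$, so

$$f-\mu=d_0(T)+\sum_jd_j(T)\sigma_j .$$

The vector $\sigma$ has mean zero and covariance

$$\Sigma=a\mathbf 1\mathbf 1^\top+\tfrac{(1-a)n}{n-1}\big(\mathrm{Id}-\tfrac1n\mathbf 1\mathbf 1^\top\big).$$

Its eigenvalue on $\mathbf 1$ is $an$, and its eigenvalue on $\mathbf 1^\perp$ is $(1-a)n/(n-1)$. Hence $(\Sigma^{-1})_{ii}=\kappa/n^2$. With $d=(d_1,\dots,d_n)$, Cauchy–Schwarz gives $d^\top\Sigma d\ge n^2d_i^2/\kappa$. By Jensen's inequality,

$$\operatorname{err}(f)\ge\big(n\,\mathbb Ed_i(T)\big)^2/\kappa . \tag{11}$$

Under masking, $d_i(T)=\frac12[f_i(T+1)-f_i(T-1)]-\frac1{5n}$. The average over the $2n$ values of $T$ telescopes:

$$n\,\mathbb Ed_i(T)=\tfrac14\big[f_i(2n)-f_i(-2n)\big]-\tfrac15\le\tfrac12w_i-\tfrac15 .$$

With (11), this proves the bound in (ii). For attainment, choose a peer $j$ and take $f_i=(\sigma_i+T)/(5n)$, $f_j=(\sigma_j-T)/(5n)$, and $f_l=\sigma_l/(5n)$ for the rest.

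Under silence, $d_i=-1/(5n)$, so (11) gives the bound in (iii). Equality holds when $d_0=0$ and $d$ is proportional to the $i$-th column of $\Sigma^{-1}$, whose other entries are all equal. So the bound is attained by $f=c\sum_{j\ne i}\sigma_j$, with $c$ the least-squares coefficient

$$c=\frac{a(n-1)}{5\,[a(n-1)^2+1-a]}.$$

The inequality $c\le1/(5n)$ is equivalent to $an\le1$. □

From here on, measure money in units of $\bar\chi$. The stakes are then $0$ and $1$. When all stakes are $1$, (L3) bounds total honest utility by $b$.

For a fixed contributor $i$, let $s_i(Q,c)$ and $U_i(Q,c)$ denote its expected weight and utility under honest play. Here $Q$ is the true law, $c$ is its stake, and all other stakes are $1$.

**Proof of Theorem 2(a).** Put $a=100g$. If $x^{2/3}>1/410$, the claim is trivial for the worked instance with $n=2$. Otherwise put $\nu=(b/g)^{1/3}>7$ and choose an even $n\in[\nu,2\nu]$. Then

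$$an\le200\,g^{2/3}b^{1/3}\le200\,x^{2/3}\le1,\qquad an^2\le400\,x^{2/3},\qquad \varepsilon\le \frac bn\le x^{2/3}.$$

Let $P$ be the worked instance, and let $P^i$ be the law in which $i$ masks. Lemma C.1(ii) gives $G(P^i)=g$.

By (L2), contributor $i$'s expected payment at $(P^i,0)$ is nonnegative. At $(P,1)$ it can mask and declare stake $0$. So (L1) gives $U_i(P,1)+\varepsilon\ge s_i(P^i,0)$. Summing over $i$ shows that some $i$ has $s_i(P^i,0)\le2b/n$.

By (10) and Lemma C.1(ii), every ensemble under $P^i$ satisfies

$$\frac Sg\le1-\frac{(1-5w_i/2)_+^2}{a\kappa}\le1-\frac{1-5w_i}{1+an^2}\le an^2+5w_i .$$

Taking expectations at $(P^i,0)$ gives $\mathbb ES/g\le an^2+10b/n\le410\,x^{2/3}$. □

**Proof of Theorem 2(b).** Put $a=100g\le1/4$, and let $n$ be the largest even integer with $an^2\le1$. Then $n\ge2$, $n\ge1/(20\sqrt g)$ and $\kappa\le2/a$. Set

$$L=\lfloor20b/n\rfloor+1\le1+400x,\qquad \gamma=\frac{g}{256L}.$$

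*Step 1 (the laws).* There are contributors $0,1,\dots,n$. All of them observe a context in $\{0,1,\dots,2L\}$.

- Context $0$ has probability $\gamma$. In it, the label is fair, contributor $0$ sees the label, and the others see nothing more.
- Each other context has probability $(1-\gamma)/(2L)$. In it, contributors $1,\dots,n$ face the worked instance, and contributor $0$ sees nothing more.

Call this law $P$, and fix $i\ge1$. Let $Q_k$ be the law in which $i$ is silent in contexts $1,\dots,k$ and honest elsewhere. Let $H_k$ be obtained from $Q_{k-1}$ by masking in context $k$. The context itself is always reported. In the chain

$$P=Q_0,\ H_1,\ Q_1,\ H_2,\ \dots,\ H_L,\ Q_L,$$

each law is an $i$-garbling of the one before.

Every law in the chain has $G\in[g/2,2g]$. For the upper bound, $4G\le\mathbb E\mu^2\le\gamma+4g$. For the lower bound, serve $f=\mu$ in contexts above $L$, serve $\frac45\mu$ in context $0$, and serve $0$ elsewhere. This uses weight $4/5$ for contributor $0$ and $1/(5n)$ for the others. It gives $4G\ge2g(1-\gamma)+\frac{24}{25}\gamma\ge2g$.

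Define the *excess* of an ensemble as its error minus the least achievable error. By (10), it equals $4(G-S)$. Suppose, for contradiction, that the mechanism's expected excess is at most $\gamma/50$ at all these laws, for every $i$ and all stakes.

For each law, let $E_*$ be the probability-weighted sum, over nonzero contexts, of the least errors in Lemma C.1. These are $1/(25\kappa)$ in silent contexts and $0$ otherwise.

*Step 2 (weight is low at $Q_k$).* Weights $w_0=4/5$ and $w_j=1/(5n)$ achieve error $E_*+\gamma/25$. Every ensemble has error at least $E_*+\gamma(1-w_0)^2\ge E_*+\gamma w_i^2$. By Jensen's inequality, $s_i(Q_k,1)^2\le\frac1{25}+\frac1{50}$. So

$$s_i(Q_k,1)\le\tfrac14 .$$

*Step 3 (weight is high at $H_k$).* The weights of Lemma C.1(ii) achieve error $E_*+\gamma$ by serving $0$ in context $0$. Every ensemble has error at least

$$E_*+\frac{1-\gamma}{2L}\cdot\frac{(2/5-w_i)_+^2}{4\kappa}\ \ge\ E_*+\frac a{32L}(2/5-w_i)_+^2 .$$

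The mechanism's expected error is at most $E_*+2\gamma$. By Jensen's inequality, $(2/5-s_i(H_k,0))_+^2\le64L\gamma/a=1/400$. So

$$s_i(H_k,0)\ge\tfrac7{20}.$$

*Step 4 (each oscillation must be paid for).* At $(Q_{k-1},1)$, contributor $i$ can imitate $(H_k,0)$. At $(H_k,0)$, it can imitate $(Q_k,1)$. Thus (L1) gives

$$U_i(Q_{k-1},1)+\varepsilon\ge U_i(H_k,0)+s_i(H_k,0),$$

$$U_i(H_k,0)+\varepsilon\ge U_i(Q_k,1)-s_i(Q_k,1).$$

Adding these and using $\varepsilon\le1/40$,

$$U_i(Q_{k-1},1)\ge U_i(Q_k,1)+\tfrac1{20}.$$

By (L2), it follows that $U_i(P,1)\ge L/20$ for each $i\ge1$, and contributor $0$ has nonnegative utility. Total utility is then at least $nL/20>b$, a contradiction.

So some law in one of the chains, with some stakes, has $G-\mathbb ES>\gamma/200=g/(51200L)$. Since $L\le1+400x$, this proves the claim. □

**Proof of Corollary 1.** Write $\rho=\rho(g,b)$ and $x=b\sqrt g$.

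*Achievability.* Both mechanisms ignore declarations and give nonnegative utility, so they satisfy (L1) and (L2). Note that $\Phi(cx)\ge c\Phi(x)$ for $0\le c\le1$.

- If $b\ge5$, use the cash mechanism with $\lambda=(b-3)/2\ge b/5$. It pays at most $B$. For $G\ge g/2$ we have $\lambda\sqrt G\ge x/8$, so $\rho/(1-\rho)\ge\Phi(x)/184$.
- If $b<5$, then $\sqrt G\ge x/8$. The in-kind mechanism keeps a fraction at least $\Phi(\sqrt G)/120\ge\Phi(x)/960$.

*Converse.*

- If $x^{2/3}\le1/820$, Theorem 2(a) gives $\rho\le410x^{2/3}\le1/2$. Hence $\rho/(1-\rho)\le820\,\Phi(x)$.
- Otherwise $1\le820\,\Phi(x)$. Theorem 2(b) then gives $1/(1-\rho)\le102400(1+400x)=O(\Phi(x))$. □

## D Proof of Theorem 3

**(a)** The recoded empirical law is an $i$-garbling of the original empirical law. Apply Theorem 1(a).

**A moment distance.** Let $\mathcal V$ consist of $y$ and the functions $q(R_j)-p_0$, where $j\le n$ and $q$ maps $\mathcal X_j$ to vertices of the simplex. Then $|\mathcal V|\le nK^M+1$. Put

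$$\delta(Q,Q')=\max_{f,f'\in\mathcal V}\big|\langle f,f'\rangle_Q-\langle f,f'\rangle_{Q'}\big| .$$

Every $z$ is a convex combination of $0$ and members of $\mathcal V$. Passing from $Q$ to $Q'$ therefore changes $\langle y,z\rangle$ and $\|z\|^2$ by at most $\delta$ each. Skill changes by at most $3\delta$, and $F(u)$ by at most $\lambda^2\delta(3+2/u)$.

**Stability.** Let $G=G(P)>0$, and suppose $u=J_Q(\xi)\ge\frac23\lambda\sqrt G$. Lemma A.1(ii) gives $u^2-J_{Q'}(\xi)^2\le\lambda^2\delta(3+2/u)$. Using $\lambda\ge1$ and $G\le1$, we obtain

$$J_Q(\xi)-J_{Q'}(\xi)\le\lambda^2\delta\Big(\frac3u+\frac2{u^2}\Big)\le\frac{9\lambda}{G}\,\delta(Q,Q'). \tag{12}$$

**Concentration.** Fix a strategy of contributor $i$, with the others honest. Given the delays and everything before epoch $r$, the strategy applies some kernel $\Gamma_r$ to $X_{i,r}$, and the new sample has law $P$.

Let $\hat Q$ be the empirical law on $W_t$. Let $\bar Q$ be $P$ garbled by the average kernel $m_t^{-1}\sum_{r\in W_t}\Gamma_r$. Although $\bar Q$ is random, it is an $i$-garbling of $P$ on every path.

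For each pair in $\mathcal V$, the difference $\langle f,f'\rangle_{\hat Q}-\langle f,f'\rangle_{\bar Q}$ is an average of $m_t$ martingale differences. Each has conditional range at most $2$, since $\frac12f\cdot f'\in[-1,1]$. By Hoeffding's lemma, the average is sub-Gaussian with variance proxy $1/m_t$. The standard bound on the expected maximum gives

$$\mathbb E\,\delta(\hat Q,\bar Q)\le\sqrt{2\log(2|\mathcal V|^2)/m_t}\le\eta_t . \tag{13}$$

In particular, the honest empirical law $\hat P$ satisfies $\mathbb E\,\delta(\hat P,P)\le\eta_t$.

**(b)** Run the honest and deviating strategies on the same samples. Then $J_{-i}$ is the same in both runs. By (6), $J_P(\xi)\ge\frac23\lambda\sqrt G$ for every $\xi$. So (12) gives

$$J_P(\xi)-J_{\hat P}(\xi)\le9\lambda\,\delta(\hat P,P)/G .$$

We also have

$$J_{\hat Q}(\xi)-J_P(\xi)\le9\lambda\,\delta(\hat Q,\bar Q)/G .$$

This is trivial if the left side is nonpositive. Otherwise (12) applies to the pair $(\hat Q,\bar Q)$, and $J_{\bar Q}(\xi)\le J_P(\xi)$ by Lemma A.2.

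Adding the two bounds and using (13), each of contributor $i$'s three marginals rises by at most $18\lambda\eta_t/G$ in expectation. Their coefficients in utility are nonnegative. They total $2\bar\chi$ in the cash mechanism and $2\chi_i/5$ in the in-kind mechanism. This gives both claims.

**(c)** The function $\psi_\lambda$ is nondecreasing and $\frac98$-Lipschitz. Indeed, writing $\Phi=\Phi(\lambda\sqrt G)$, we have $G\,d\Phi/dG\le\Phi/2$ wherever the derivative exists. So

$$0\le\psi_\lambda'\le1+\frac{23\,\Phi}{2(\Phi+23)^2}\le\frac98 .$$

Let $\delta=\delta(\hat P,P)$, so that $G(\hat P)\ge G(P)-3\delta$. By Theorem 1(c) applied to $\hat P$, the cash mechanism's ensemble has skill under $P$ at least

$$\psi_\lambda\big(G(\hat P)\big)-3\delta\ge\psi_\lambda\big(G(P)\big)-7\delta .$$

The in-kind case is the same with $\psi_1/5$. The ensemble is independent of sample $t$, so taking expectations proves the skill claim. Theorem 1(b) holds at every law, and in particular at every empirical law. □
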